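\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[small,compact]{titlesec}
\usepackage[margin=1in]{geometry}
\usepackage[onehalfspacing]{setspace}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1. }}{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\pto}{\overset{P}{\rightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Likelihood inference in the multifractional cointegrated vector autoregressive model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the multifractional cointegrated vector autoregressive model, each of $p$ variables has its own unknown order of integration. We derive the asymptotic theory of the global Gaussian maximum likelihood estimator for any lag length, any cointegration rank $0<r<p$, and any cointegration gap $b>0$. We assume i.i.d.\ errors with finite variance, zero initial values, a compact range for the fractional parameters, the usual root condition, and an identification condition on the last lag. For $b>1/2$ the limit is mixed Gaussian and involves fractional Brownian motion and its derivative. Not knowing the orders then costs a factor $\log T$ in the rate for the cointegrating vectors, exactly in the directions that correspond to changing the units of measurement. Likelihood ratio tests of a broad class of hypotheses, including equality of the orders, are asymptotically $\chi^{2}$, locally uniformly across the parameter values at which the rates jump. The rank test has its usual limit if every variable enters the cointegrating relations. Otherwise it can over-reject. We find its limit in that case for $b>1/2$ and give a simple correction.
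\end{abstract}

\section{Introduction}

Let $(1-z)^{-a}=\sum_{j\geq0}\pi_{j}(a)z^{j}$ and $\Delta_{+}^{-a}x_{t}=\sum_{j=0}^{t-1}\pi_{j}(a)x_{t-j}$. For $d=(d_{1},\dots,d_{p})'$ put $\Lambda_{+}(d)=\diag(\Delta_{+}^{d_{1}},\dots,\Delta_{+}^{d_{p}})$. The multifractional cointegrated vector autoregressive (MFCVAR) model with $k$ lags is\footnote{Johansen and Nielsen (2022) state the model for $k=0$, with the opposite sign of $\alpha$. Our sign and lag structure are those of Johansen and Nielsen (2012b).}
\begin{equation}
\Lambda_{+}(d)X_{t}=\Pi(\Delta_{+}^{-b}-1)\Lambda_{+}(d)X_{t}+\sum_{i=1}^{k}\Gamma_{i}(1-\Delta_{+}^{b})^{i}\Lambda_{+}(d)X_{t}+\eps_{t},\quad t=1,\dots,T,
\label{model}
\end{equation}
where $\Pi=\alpha\beta'$ and $\alpha,\beta$ are $p\times r$. In general $X_{it}$ has order $d_{i}$, and $\beta'\Lambda_{+}(d)X_{t}$ has order $-b$. Thus the model permits a cointegration analysis without the prior assumption that all variables have the same order.

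When $d_{1}=\dots=d_{p}$, (\ref{model}) is the fractionally cointegrated (FCVAR) model of Johansen (2008). Its likelihood theory is due to Johansen and Nielsen (2012b, 2019). They prove consistency, in the later paper under eight moments, and derive the limits of the estimators and the rank test for $b\neq1/2$.

Less is known for unequal orders. Hualde (2014) analyzed nonlinear least squares in a bivariate regression. He found that the difference between the two orders can be estimated superconsistently, that the joint limit with the cointegrating coefficient is singular, and that it involves the modified fractional Brownian motion of Hualde (2012). Johansen and Nielsen (2022) proved weak convergence to the derivatives of fractional Brownian motion (fBm), with model (\ref{model}) as a motivation. For $k=0$, $b>1/2$, and known $\alpha$, $b$, $d_{p}$ and error variance, they found a reparametrization under which the score at the true value has a mixed Gaussian limit. We use that reparametrization. For the estimators they refer to a manuscript in preparation, Johansen and Nielsen (2021), which introduces the model and which we have not seen.

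In this paper we give a likelihood theory for (\ref{model}) with all parameters estimated. Our conditions, Assumptions~\ref{assn:eps}--\ref{assn:par}, are i.i.d.\ errors with finite variance, rank $0<r<p$, a compact range for $(d,b)$, the usual root condition, and the presence of every variable at the last lag. There are four results.

First, the global maximum likelihood estimator is consistent at a polynomial rate (Theorem~\ref{thm:cons}).

Second, we find its limit distribution for every $b>0$ (Theorem~\ref{thm:main}). For $b>1/2$ the rates are determined by the $m$ connected components of a graph defined by $\beta$. Differences of orders within a component converge at rate $T^{b}$. The estimator of $\beta$ converges at rate $T^{b}/\log T$ along the $p-m$ directions generated by changes of units, and at rate $T^{b}$ modulo these directions. With Gaussian errors no estimator avoids the logarithm.

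Third, likelihood ratio tests are asymptotically $\chi^{2}$ for all smooth hypotheses of full rank if $b<1$, and for a class containing the usual hypotheses for any $b$ (Theorem~\ref{thm:LR}). The convergence is locally uniform, although the rates jump when the graph changes.

Fourth, the rank test has its FCVAR limit if $\beta$ has no zero row. If a variable is absent from the cointegrating relations, the unrestricted likelihood can have additional maxima. For $b>1/2$ and a parameter space large enough to contain them, the test then has a different limit and over-rejects at every level. A data-dependent restriction on $d$ restores the usual limit (Theorem~\ref{thm:rank}).

Section~\ref{sec:cons} contains the assumptions and the proof of consistency, and Section~\ref{sec:main} derives the limit distribution. Section~\ref{sec:tests} treats the tests and Section~\ref{sec:conc} concludes. We begin with the bivariate model, where the difficulties are easiest to see.

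\section{The bivariate model without lags}

This section is only a guide to the proofs. Let $p=2$, $r=1$, $k=0$, and $\beta=(1,-B)'$. True values carry a subscript zero, and we take $b_{0}>1/2$. Put $\gamma_{i}=d_{i}-d_{0i}-(b-b_{0})$ and $Z_{t}(a)=T^{1/2-a}\Delta_{+}^{-a}\xi_{t}$, where $\xi_{t}$ is the innovation of the common trend. Near the true value, the nonstationary part of the residual is
\begin{equation}
-T^{b_{0}-1/2}\alpha\{B_{0}T^{-\gamma_{1}}Z_{t}(b_{0}-\gamma_{1})-BT^{-\gamma_{2}}Z_{t}(b_{0}-\gamma_{2})\}.
\label{biv}
\end{equation}
With $\theta=B-B_{0}$ and $\eta=B_{0}(\gamma_{1}-\gamma_{2})$, its linear term is
\[
T^{b_{0}-1/2}\alpha_{0}\{(\theta+\eta\log T)Z_{t}(b_{0})+\eta\,\D Z_{t}(b_{0})\},
\]
where $\D$ denotes the derivative. This is the calculation of Johansen and Nielsen (2022). It suggests that $\theta+\eta\log T$ and $\eta$ are estimated at rate $T^{b_{0}}$.

Three things stand between this calculation and a theorem about the estimator. The factors $T^{-\gamma_{i}}$ can be linearized only if $\gamma_{i}=o(1/\log T)$, so consistency is not enough and we need a preliminary rate. Next, each $\gamma_{i}$ is estimated only at rate $T^{1/2}$. A remainder of order $\gamma_{i}^{2}$ in (\ref{biv}) would therefore matter when $b_{0}\geq1$, and we must show that every nonstationary remainder contains a factor $\theta$ or $\eta$. Finally, $\eta$ vanishes identically when $B_{0}=0$, so the rates are discontinuous in the true value. We deal with this by measuring distance in the parameter space by the expected information, rather than by a fixed matrix of rates.

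\section{Consistency of the maximum likelihood estimator}
\label{sec:cons}

Let $\lambda=(d,b,\Pi,\Gamma_{1},\dots,\Gamma_{k})$. Fix a compact set $\mathcal{N}\subset\R^{p}\times(0,\infty)$ and define the models
\[
\M_{s}=\{\lambda:(d,b)\in\mathcal{N},\ \rank\Pi\leq s\}.
\]
No bounds are imposed on $\Pi$ or $\Gamma_{i}$. We write $u=1-z$, and $u^{\gamma}=\diag(u^{\gamma_{i}})$ for a vector $\gamma$. The filter applied to $X_{t}$ in (\ref{model}) is $P_{\lambda}(z)=A(u^{b})u^{d-b\mathbf{1}}$, where
\[
A(w)=wI-(1-w)\Pi-\sum_{i=1}^{k}\Gamma_{i}w(1-w)^{i}=\sum_{j=0}^{k+1}a_{j}w^{j}.
\]
This is an affine bijection between $(\Pi,\Gamma_{1},\dots,\Gamma_{k})$ and the matrix polynomials of degree at most $k+1$ with $A(1)=I$. Note that $a_{0}=-\Pi$.

\begin{assumption}
\label{assn:eps}
The errors $\eps_{t}$ are i.i.d.\ with mean zero and finite, positive definite variance $\Omega$. Their distribution does not depend on $T$.
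\end{assumption}

\begin{assumption}
\label{assn:par}
The data satisfy (\ref{model}) with parameter $\lambda_{T}\in\M_{r}$, where $0<r<p$, $\lambda_{T}\rightarrow\lambda_{0}$, and $(d_{0},b_{0})$ is interior to $\mathcal{N}$. Moreover:

(a) $\rank\Pi_{0}=r$, and the polynomial $\det A_{0}(w)/w^{p-r}$ has no zero in $\{(1-z)^{b_{0}}:|z|\leq1\}$.

(b) The coefficient of $w^{k+1}$ in $A_{0}(w)$ has no zero column.
\end{assumption}

Part (a) is the usual root condition. Part (b) concerns $\Gamma_{k}$ if $k\geq1$ and $I+\Pi$ if $k=0$. A fixed true value is the case $\lambda_{T}=\lambda_{0}$, and we allow sequences in order to obtain uniformity. Parameter functions with subscript $T$ or $0$ are evaluated at $\lambda_{T}$ or $\lambda_{0}$. We order the variables so that, in $\M_{r}$ near $\lambda_{0}$, we can take $\beta=(I_{r},-B)'$ and $\beta_{\bot}=(B',I_{p-r})'$. The letters $c$ and $K$ denote positive constants that do not depend on $T$ and may change from line to line.

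We need the representation of Johansen (2008), with continuity in the parameter. Let $\bar{\alpha}=\alpha(\alpha'\alpha)^{-1}$, and define $\bar{\beta}$ likewise. The matrix
\[
\tilde{A}(w)=(\bar{\alpha},\alpha_{\bot})'A(w)(\bar{\beta},w^{-1}\beta_{\bot})
\]
is a polynomial in $w$ whose determinant is proportional to $\det A(w)/w^{p-r}$. At $w=0$ it is block upper triangular with diagonal blocks $-I_{r}$ and $\alpha_{\bot}'a_{1}\beta_{\bot}$. By Assumption~\ref{assn:par}(a), for large $T$ we can invert $\tilde{A}_{T}$ on a fixed neighborhood of the set in that assumption. This gives
\begin{equation}
A_{T}(u^{b_{T}})^{-1}=u^{-b_{T}}\beta_{T\bot}\Xi_{T}+H_{T}(z),\qquad\Xi=(\alpha_{\bot}'a_{1}\beta_{\bot})^{-1}\alpha_{\bot}'.
\label{rep}
\end{equation}
Here $H_{T}\rightarrow H_{0}$ in the space $\mathcal{A}$ of matrix functions that are analytic for $|z|<1$ and continuous for $|z|\leq1$, with the supremum norm $\Vert\cdot\Vert_{\infty}$.

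A filter $F(z)=\sum_{j}F_{j}z^{j}$ acts by $(Fx)_{t}=\sum_{j=0}^{t-1}F_{j}x_{t-j}$, and products of filters act by composition. Let $|\cdot|$ be the Frobenius norm, and put
\[
\langle x,y\rangle=\sum_{t=1}^{T}x_{t}y_{t}',\qquad\Vert x\Vert^{2}=\sum_{t=1}^{T}|x_{t}|^{2},\qquad\Vert F\Vert_{T}^{2}=\sum_{j=0}^{T-1}(T-j)|F_{j}|^{2}.
\]
Parseval's identity gives
\begin{equation}
\Vert Fx\Vert\leq\Vert F\Vert_{\infty}\Vert x\Vert,\qquad\max\{\Vert FG\Vert_{T},\Vert GF\Vert_{T}\}\leq\Vert F\Vert_{\infty}\Vert G\Vert_{T}.
\label{toep}
\end{equation}
We also use the random seminorm $\Vert F\Vert_{\eps}=\Vert F\eps\Vert+|\langle(F-F(0))\eps,\eps\rangle|$. Its second term is the norm of a martingale, so
\begin{equation}
E\Vert F\Vert_{\eps}^{2}\leq K\Vert F\Vert_{T}^{2}.
\label{mom}
\end{equation}

The residuals are $P_{\lambda}X=\Phi_{\lambda}\eps$, where
\[
\Phi_{\lambda}=P_{\lambda}P_{\lambda_{T}}^{-1}=A(u^{b})u^{\gamma}A_{T}(u^{b_{T}})^{-1},\qquad\gamma=d-d_{T}-(b-b_{T})\mathbf{1},\qquad\Phi_{\lambda}(0)=I.
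\]
Put $S(\lambda)=T^{-1}\langle\Phi_{\lambda}\eps,\Phi_{\lambda}\eps\rangle$ and $S_{\eps}=T^{-1}\langle\eps,\eps\rangle$. After concentrating out $\Omega$, the Gaussian maximum likelihood estimator $\hat{\lambda}$ minimizes
\[
Q_{T}(\lambda)=T\log\det S(\lambda)-T\log\det S_{\eps}
\]
over $\M_{r}$.

\begin{lemma}
\label{lem:unif}
Let Assumption~\ref{assn:eps} hold.

(i) Uniformly over any relatively compact subset of $\mathcal{A}$ of filters with real coefficients, $T^{-1}\langle F\eps,F\eps\rangle-\sum_{j}F_{j}\Omega F_{j}'\pto0$.

(ii) Let the coefficients of $F^{(a)}$ be holomorphic in $a$ on a polydisc of radius $2R$ in $\mathbb{C}^{n}$, on which $\Vert F^{(a)}\Vert_{T}\leq M$. Then the supremum of $\Vert F^{(a)}\Vert_{\eps}$ over the concentric polydisc of radius $R$ has mean at most $KM$, where $K$ does not depend on $T$, $R$, or $M$.
\end{lemma}

\begin{proof}
For a polynomial $F$, (i) follows from the ergodic theorem. Polynomials are dense in $\mathcal{A}$, and (\ref{toep}) controls the approximation error uniformly. For (ii), the mean value property bounds $\Vert F^{(a)}\Vert_{\eps}$ by its average over the polydisc of radius $R$ around $a$. This is at most $4^{n}$ times its average over the large polydisc. Now take expectations and use (\ref{mom}).
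\end{proof}

We next find all parameters that give the same filter as $\lambda_{0}$. Related identification problems in the FCVAR model were studied by Carlini and Santucci de Magistris (2019). Let $Z$ be the set of indices of the zero rows of $\beta_{0}$. For $J\subseteq Z$, with indicator vector $\mathbf{1}_{J}$, define $\lambda^{J}$ by
\[
d=d_{0}+b_{0}\mathbf{1}_{J},\qquad b=b_{0},\qquad A(w)=A^{J}(w)=A_{0}(w)w^{-\mathbf{1}_{J}}.
\]
In particular, $\lambda^{\emptyset}=\lambda_{0}$.

\begin{lemma}
\label{lem:id}
Let Assumption~\ref{assn:par} hold.

(i) For $\lambda\in\M_{p}$, $P_{\lambda}=P_{\lambda_{0}}$ if and only if $\lambda=\lambda^{J}$ for some $J\subseteq Z$. The point $\lambda^{J}$ satisfies Assumption~\ref{assn:par}(a) with $r+|J|$ in place of $r$.

(ii) The derivative of $\lambda\mapsto P_{\lambda}$ is injective at every $\lambda^{J}$.
\end{lemma}

\begin{proof}
We use that the functions $u^{a}$ and $u^{a}\log u$, $a\in\R$, are linearly independent. Column $i$ of $P_{\lambda}$ is a combination of the powers $u^{d_{i}+(j-1)b}$, $j=0,\dots,k+1$. Let $e_{i}$ be the $i$th unit vector and let $a_{j}$ denote the coefficients of $A_{0}$.

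Suppose $P_{\lambda}=P_{\lambda_{0}}$. A column with $i\notin Z$ has $a_{0}e_{i}\neq0$ and $a_{k+1}e_{i}\neq0$. Hence $(k+1)b_{0}$ is a multiple of $b$ and is at most $(k+1)b$. Since $\alpha_{0\bot}'a_{1}\beta_{0\bot}$ is nonsingular, some column has $a_{1}e_{i}\neq0$, so $kb_{0}$ is also a multiple of $b$. Thus $b_{0}$ is a multiple of $b$ with $b_{0}\leq b$, which gives $b=b_{0}$.

Comparing the highest powers in each column, we get $d=d_{0}+b_{0}n$ for a vector $n$ of non-negative integers. Then $A(w)=A_{0}(w)w^{-n}$, and this must be a polynomial. So $n_{i}=0$ for $i\notin Z$. For $i\in Z$ the vector $e_{i}$ is a column of $\beta_{0\bot}$. The vectors $\alpha_{0\bot}'a_{1}e_{i}$, $i\in Z$, are therefore linearly independent. This shows both that $n_{i}\leq1$ and that $\rank A^{J}(0)=r+|J|$. Finally, $\det A^{J}(w)=\det A_{0}(w)/w^{|J|}$ and $P_{\lambda^{J}}=P_{\lambda_{0}}$. This proves (i).

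The derivative at $\lambda^{J}$ in the direction $(\dot{d},\dot{b},\dot{A})$ vanishes only if $\dot{A}=0$ and $(\dot{d}_{i}+(j-1)\dot{b})a_{j}^{J}e_{i}=0$ for all $i,j$. Taking $i\notin Z$ and $j=0,k+1$ gives $\dot{b}=0$. Since no column of $A^{J}$ vanishes, $\dot{d}=0$.
\end{proof}

We now locate the set $\mathcal{L}_{T}=\{\lambda\in\M_{p}:Q_{T}(\lambda)\leq0\}$, which contains the estimator in every correctly specified submodel. Hualde and Robinson (2011) and Johansen and Nielsen (2019) bound sums of squares from below by those of filtered series. We use this device with a filter that tends to the identity, so that one bound covers stationary and nonstationary residuals.

\begin{theorem}
\label{thm:cons}
Under Assumptions~\ref{assn:eps}--\ref{assn:par} there are a neighborhood $O$ of $\lambda_{0}$ and a constant $c_{0}>0$ such that
\[
\sup_{\lambda\in\mathcal{L}_{T}}\Bigl(|S(\lambda)-\Omega|+\min_{J\subseteq Z}|\lambda-\lambda^{J}|\Bigr)\pto0,\qquad\sup_{\lambda\in\mathcal{L}_{T}\cap O}|\lambda-\lambda_{T}|=o_{P}(T^{-c_{0}}).
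\]
The estimator $\hat{\lambda}$ exists with probability tending to one, and $\hat{\lambda}-\lambda_{T}=o_{P}(T^{-c_{0}})$.
\end{theorem}

\begin{proof}
All bounds below hold with probability tending to one, and all $O_{P}$ terms are uniform in $\lambda\in\M_{p}$.

Stack the matrices $u^{jb}u^{\gamma}A_{T}(u^{b_{T}})^{-1}$, $j=0,\dots,k+1$, in a filter $U$, and put $\mathbf{a}=(a_{0},\dots,a_{k+1})$. Then $\Phi_{\lambda}=\mathbf{a}U$ and $\mathbf{a}U(0)=I$. By (\ref{rep}) we can choose an integer $\kappa\geq1$ such that the filters $u^{\kappa-1}U$ form a relatively compact subset of $\mathcal{A}$, for large $T$ and $(d,b)$ in a complex neighborhood of $\mathcal{N}$. Define
\[
\rho=T^{-1/(2\kappa+2)},\qquad g=\Bigl(\frac{(1+\rho)u}{u+\rho}\Bigr)^{\kappa},\qquad V=g\Phi_{\lambda}-I=\mathbf{a}(gU-U(0)).
\]
We have $g(0)=1$. Since $\operatorname{Re}u\geq0$ on the disc, $|u+\rho|\geq\max\{|u|,\rho\}$. Using also $(1+\rho)u/(u+\rho)-1=-\rho z/(u+\rho)$, we find
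\begin{equation}
|g|\leq(1+\rho)^{\kappa},\qquad|g|\leq K\rho^{-\kappa}|u|^{\kappa},\qquad|u(g-1)|\leq K\rho.
\label{gb}
\end{equation}
For $v\in\R^{p}$, the first bound and (\ref{toep}) give
\begin{equation}
(1+\rho)^{2\kappa}Tv'S(\lambda)v\geq\Vert v'\eps+v'V\eps\Vert^{2}=Tv'S_{\eps}v+2v'\langle V\eps,\eps\rangle v+\Vert v'V\eps\Vert^{2}.
\label{low}
\end{equation}

\emph{The cross term.} The second bound in (\ref{gb}) gives $\Vert gU\Vert_{T}\leq KT^{1/2}\rho^{-\kappa}=KT\rho$. Cover $\mathcal{N}$ by finitely many polydiscs and apply Lemma~\ref{lem:unif}(ii). Since $|v|=|U(0)'\mathbf{a}'v|\leq K|\mathbf{a}'v|$, the cross term is at most $O_{P}(T\rho)|\mathbf{a}'v|^{2}$ in absolute value.

\emph{The last term.} Put $R(\lambda)=T^{-1}\langle u^{\kappa}(\Phi_{\lambda}-I)\eps,u^{\kappa}(\Phi_{\lambda}-I)\eps\rangle$. We have $u^{\kappa}V=u^{\kappa}(\Phi_{\lambda}-I)+\mathbf{a}(g-1)u^{\kappa}U$, and $\Vert(g-1)u^{\kappa}U\Vert_{\infty}\leq K\rho$ by (\ref{gb}). Because $|u|\leq2$,
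\[
\Vert v'V\eps\Vert^{2}\geq4^{-\kappa}\Vert v'u^{\kappa}V\eps\Vert^{2}\geq cTv'R(\lambda)v-O_{P}(T\rho^{2})|\mathbf{a}'v|^{2}.
\]

\emph{A global lower bound.} The rows of $u^{\kappa}U$ are linearly independent over the constants, because $b>0$. By Lemma~\ref{lem:unif}(i) and compactness, $T^{-1}\langle u^{\kappa}U\eps,u^{\kappa}U\eps\rangle\geq cI$ on $\mathcal{N}$. Since $\mathbf{a}u^{\kappa}U=u^{\kappa}(\Phi_{\lambda}-I)+u^{\kappa}I$, it follows that
\begin{equation}
\mathbf{a}\mathbf{a}'\leq K(R(\lambda)+S_{\eps}).
\label{coer}
\end{equation}
Inserting these estimates in (\ref{low}), we obtain the matrix inequality
\begin{equation}
S(\lambda)\geq(1-O_{P}(\rho))(S_{\eps}+cR(\lambda)),\qquad\lambda\in\M_{p}.
\label{global}
\end{equation}
On $\mathcal{L}_{T}$ we have $\det S(\lambda)\leq\det S_{\eps}$, so (\ref{global}) implies $\tr R(\lambda)=O_{P}(\rho)$ there. The eigenvalues of $S_{\eps}^{-1}S(\lambda)$ are at least $1-O_{P}(\rho)$ and their product is at most one, so $S(\lambda)\pto\Omega$ uniformly on $\mathcal{L}_{T}$. By (\ref{coer}), $\mathcal{L}_{T}$ lies in a fixed compact set. By (\ref{global}), $Q_{T}$ is finite and continuous, so its minimum over the closed set $\M_{r}$ is attained.

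\emph{Localization.} By Lemma~\ref{lem:unif}(i), $\tr R(\lambda)$ converges uniformly on compact sets to a continuous function that vanishes only where $P_{\lambda}=P_{\lambda_{0}}$. Lemma~\ref{lem:id}(i) now gives the first assertion.

For the second, put $x=\lambda-\lambda_{T}$ and write
\[
u^{\kappa}(\Phi_{\lambda}-I)=\sum_{i}x_{i}\int_{0}^{1}u^{\kappa}\D_{i}\Phi_{\lambda_{T}+sx}\,\dd s,
\]
where $\D_{i}$ is the derivative in the $i$th coordinate of $\lambda$. For $\lambda$ near $\lambda_{0}$ these integrals form a relatively compact subset of $\mathcal{A}$. As $\lambda\rightarrow\lambda_{0}$ and $T\rightarrow\infty$ they converge to filters that are linearly independent by Lemma~\ref{lem:id}(ii). Hence Lemma~\ref{lem:unif}(i) gives $\tr R(\lambda)\geq c|x|^{2}$ on a fixed neighborhood $O$. Thus $|x|=O_{P}(\rho^{1/2})$ on $\mathcal{L}_{T}\cap O$, and we may take $c_{0}=1/(4\kappa+5)$. The claim about $\hat{\lambda}$ follows because $\lambda^{J}\notin\M_{r}$ for $J\neq\emptyset$.
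\end{proof}

\section{Weak convergence of the maximum likelihood estimator}
\label{sec:main}

We expand the residual in the unrestricted model $\M_{p}$, so that one expansion serves for all hypotheses. Let $x=\lambda-\lambda_{T}$, let $\alpha$ denote the first $r$ columns of $\Pi$, and define two linear functions of $x$,
\[
\Theta=(\Pi-\Pi_{T})\beta_{T\bot},\qquad\eta=\beta_{T}'\diag(d-d_{T})\beta_{T\bot}.
\]
Then $\Pi=\alpha\beta_{T}'+\Theta(0,I_{p-r})$ and $\eta_{ij}=B_{T,ij}(\gamma_{i}-\gamma_{r+j})$. Write $A(w)=-\Pi+w\bar{A}(w)$ and $\gamma^{\ast}=(\gamma_{r+1},\dots,\gamma_{p})'$. From (\ref{rep}) we get $\Phi_{\lambda}-I=F^{x}+G^{x}$, where
\begin{align*}
F^{x}&=-\Pi u^{\gamma}H_{T}+\bar{A}(u^{b})u^{d-d_{T}}(\beta_{T\bot}\Xi_{T}+u^{b_{T}}H_{T})-\Theta\Xi_{T}-I,\\
G^{x}&=-\{\alpha\beta_{T}'u^{\gamma}\beta_{T\bot}u^{-b_{T}}+\Theta(u^{\gamma^{\ast}}u^{-b_{T}}-I)\}\Xi_{T}.
\end{align*}
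Both filters vanish when $z=0$ and when $x=0$. Denote their linear terms in $x$ by $\dot{F}^{x}$ and $\dot{G}^{x}$, and put $\dot{\Phi}^{x}=\dot{F}^{x}+\dot{G}^{x}$.

Let $\ell^{2}$ be the Hilbert space of real $p\times p$ filters with $F(0)=0$ and finite norm $\Vert F\Vert_{\Omega}^{2}=\sum_{j}\tr(\Omega^{-1}F_{j}\Omega F_{j}')$. The coefficient of each $x_{i}$ in $\dot{F}^{x}$ has the form $C_{1}+C_{2}\log u$, where $C_{1}$ and $C_{2}$ converge in $\mathcal{A}$. It therefore converges in $\ell^{2}$. The coefficients of $\dot{G}^{x}$ are
\begin{equation}
\dot{G}_{j}^{x}=\pi_{j}(b_{T})(\sigma_{j}\alpha_{T}\eta-\Theta)\Xi_{T},\qquad\sigma_{j}=\sum_{l=0}^{j-1}(l+b_{T})^{-1},\qquad j\geq1.
\label{Gdot}
\end{equation}
We use the following standard facts. The bound $|\pi_{j}(a)|\leq Kj^{\operatorname{Re}a-1}$ holds uniformly for complex $a$ in compact sets. As $j\rightarrow\infty$, uniformly in $T$, we have $j^{1-b_{T}}\pi_{j}(b_{T})\rightarrow1/\Gamma(b_{T})$ and $\sigma_{j}-\log j\rightarrow-\psi(b_{T})$, where $\psi$ is the Digamma function. Put $n_{T}^{2}=T\sum_{j=1}^{T}j^{2b_{T}-2}\geq T$.

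\begin{lemma}
\label{lem:scalar}
Let $f$ be the scalar filter with $f(0)=0$ and $f_{j}=\pi_{j}(b_{T})(c_{1}+c_{2}\sigma_{j})$ for $j\geq1$, where $b_{T}\rightarrow b_{0}>0$. Uniformly in $(c_{1},c_{2})\in\R^{2}$:

(i) $\Vert f\Vert_{T}\geq cn_{T}(|c_{1}|+|c_{2}|)/\log T$.

(ii) If $b_{0}\leq1/2$, then $\sum_{j<T}|f_{j}|=o(\Vert f\Vert_{T})$ and $\sum_{j<T}f_{j}^{2}\leq KT^{-1}\Vert f\Vert_{T}^{2}$.
\end{lemma}

\begin{proof}
For $j\leq T/4$, the weights $(T-l)\pi_{l}(b_{T})^{2}$ at $l=j$ and $l=2j$ are both at least $cTj^{2b_{T}-2}$. Since $\sigma_{2j}-\sigma_{j}\geq c$ and $\sigma_{j}\leq K\log T$, one of these two lags has $|c_{1}+c_{2}\sigma_{l}|\geq c(|c_{1}|+|c_{2}|)/\log T$. Summing over $j\leq T/4$ proves (i).

For (ii), write $f_{j}=R_{T}\pi_{j}(b_{T})(v_{1T}+v_{2T}(\sigma_{j}-\sigma_{T}))$ with $R_{T}>0$ and $v_{1T}^{2}+v_{2T}^{2}=1$. It suffices to consider subsequences along which $(v_{1T},v_{2T})\rightarrow(v_{1},v_{2})$. By Fatou's lemma,
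\[
\liminf R_{T}^{-2}T^{-2b_{T}}\Vert f\Vert_{T}^{2}\geq c\int_{0}^{1/2}s^{2b_{0}-2}(v_{1}+v_{2}\log s)^{2}\dd s=\infty.
\]
Thus $R_{T}T^{b_{T}}=o(\Vert f\Vert_{T})$. The bound $|f_{j}|\leq KR_{T}j^{b_{T}-1}(1+\log(T/j))$ gives $\sum_{j<T}|f_{j}|\leq KR_{T}T^{b_{T}}$ and $\sum_{T/2<j<T}f_{j}^{2}\leq KR_{T}^{2}T^{2b_{T}-1}$. Finally, $\sum_{j\leq T/2}f_{j}^{2}\leq2T^{-1}\Vert f\Vert_{T}^{2}$.
\end{proof}

For a $p\times p$ filter with $F(0)=0$, define
\begin{equation}
q_{T}(F)=2\sum_{t=1}^{T}(F\eps)_{t}'\Omega^{-1}\eps_{t}+\Vert\Omega^{-1/2}F\eps\Vert^{2},\qquad N_{T}(F)^{2}=Eq_{T}(F).
\label{qT}
\end{equation}
The norm $N_{T}$ is equivalent to $\Vert\cdot\Vert_{T}$, uniformly in $T$. We abbreviate $q_{T}(\dot{\Phi}^{x})$ to $q_{T}(x)$ and $N_{T}(\dot{\Phi}^{x})$ to $N_{T}(x)$. The next lemma shows that, in this norm, the residual is asymptotically linear on the whole neighborhood provided by Theorem~\ref{thm:cons}.

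\begin{lemma}
\label{lem:lin}
Under Assumptions~\ref{assn:eps}--\ref{assn:par}, for large $T$ we have $\Vert\dot{G}^{x}\Vert_{T}\leq KN_{T}(x)$ and
\begin{equation}
c\Bigl(T^{1/2}|x|+n_{T}\frac{|\Theta|+|\eta|}{\log T}\Bigr)\leq N_{T}(x)\leq K\bigl(T^{1/2}|x|+n_{T}|\Theta|+n_{T}|\eta|\log T\bigr).
\label{Nb}
\end{equation}
Moreover, $\Vert\Phi_{\lambda}-I-\dot{\Phi}^{x}\Vert_{\eps}\leq o_{P}(1)N_{T}(x)$, uniformly over $|x|\leq T^{-c_{0}}$.
\end{lemma}

\begin{proof}
By (\ref{toep}), $\Vert\dot{\Phi}^{x}\Vert_{T}\geq2^{-\kappa}\Vert u^{\kappa}\dot{\Phi}^{x}\Vert_{T}$. The quadratic form $T^{-1}\Vert u^{\kappa}\dot{\Phi}^{x}\Vert_{T}^{2}$ has a positive definite limit by Lemma~\ref{lem:id}(ii). Hence $N_{T}(x)\geq cT^{1/2}|x|$. Since $\Vert\dot{F}^{x}\Vert_{T}\leq KT^{1/2}|x|$, it follows that $\Vert\dot{G}^{x}\Vert_{T}\leq KN_{T}(x)$. Apply Lemma~\ref{lem:scalar}(i) to each entry of (\ref{Gdot}), and use that $\alpha_{0}$ and $\Xi_{0}$ have full rank. This gives the lower bound in (\ref{Nb}). The upper bound is immediate from (\ref{Gdot}).

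Each entry of $F^{x}$ is a finite sum of products of a polynomial in $x$, a power of $u$ with exponent linear in $x$, and a uniformly bounded function. Thus $\Vert F^{x}\Vert_{T}\leq KT^{1/2}$ for complex $x$ in a small fixed polydisc. Lemma~\ref{lem:unif}(ii) and Cauchy's estimates give
\[
\Vert F^{x}-\dot{F}^{x}\Vert_{\eps}\leq O_{P}(T^{1/2})|x|^{2}.
\]

For $G^{x}$, put $f^{(a)}=u^{a-b_{T}}\Xi_{T}$. Then $\Vert f^{(a)}\Vert_{T}\leq Kn_{T}$ for complex $|a|\leq4/\log T$. By the same two tools,
\[
\sup_{|a|\leq1/\log T}\Vert\D_{a}^{l}f^{(a)}\Vert_{\eps}=O_{P}(n_{T}\log^{l}T),\qquad l=1,2.
\]
Entry $(i,j)$ of $\beta_{T}'u^{\gamma}\beta_{T\bot}$ factorizes exactly as
\begin{equation}
B_{T,ij}(u^{\gamma_{i}}-u^{\gamma_{r+j}})=\eta_{ij}\int_{0}^{1}u^{s\gamma_{i}+(1-s)\gamma_{r+j}}\log u\,\dd s.
\label{factor}
\end{equation}
Consequently
\[
G^{x}=-\sum_{i,j}\eta_{ij}\alpha e_{i}e_{j}'\int_{0}^{1}\D_{a}f^{(s\gamma_{i}+(1-s)\gamma_{r+j})}\dd s-\sum_{j}\Theta e_{j}e_{j}'(f^{(\gamma_{r+j})}-\Xi_{T}).
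\]
We obtain $\dot{G}^{x}$ from this by replacing $\alpha$ with $\alpha_{T}$ and the arguments of $f$ with zero. Hence
\[
\Vert G^{x}-\dot{G}^{x}\Vert_{\eps}\leq O_{P}(n_{T}\log^{2}T)|x|(|\Theta|+|\eta|).
\]
By (\ref{Nb}), the two remainders together are at most $O_{P}(T^{-c_{0}}\log^{3}T)N_{T}(x)$.
\end{proof}

We turn to the limit of $q_{T}$. Let $W_{\eps}$ be Brownian motion with variance $\Omega$. For $b_{0}>1/2$, define $k_{0}(s)=s^{b_{0}-1}/\Gamma(b_{0})$, $k_{1}(s)=(\log s-\psi(b_{0}))k_{0}(s)$, and
\[
W(s)=\int_{0}^{s}k_{0}(s-v)\Xi_{0}\dd W_{\eps}(v),\qquad\D W(s)=\int_{0}^{s}k_{1}(s-v)\Xi_{0}\dd W_{\eps}(v).
\]
These are Type~II fBm and its derivative with respect to $b_{0}$, as in Johansen and Nielsen (2022). For $p\times(p-r)$ matrices $Y_{0},Y_{1}$ put
\[
q(Y_{0},Y_{1})=2\int_{0}^{1}(Y_{0}W+Y_{1}\D W)'\Omega^{-1}\dd W_{\eps}+\int_{0}^{1}|\Omega^{-1/2}(Y_{0}W+Y_{1}\D W)|^{2}\dd s.
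\]
Let $\mathcal{G}$ be a centered Gaussian process on $\ell^{2}$, independent of $W_{\eps}$, whose covariance is the inner product of $\ell^{2}$. Finally, let $\mathcal{T}_{T}$ be the tangent space of $\M_{r}$ at $\lambda_{T}$. It consists of the $x$ for which the columns of $\Theta$ lie in the span of $\alpha_{T}$.

Weak convergence of fractional processes in Skorokhod space requires additional moments when $b_{0}$ is near $1/2$ (Johansen and Nielsen, 2012a). We avoid this requirement by approximating the kernels in mean square.

\begin{lemma}
\label{lem:lim}
Let Assumptions~\ref{assn:eps}--\ref{assn:par} hold.

(i) Let $b_{0}>1/2$, and let $F^{(T)}$ have $F^{(T)}(0)=0$ and coefficients
\[
F_{j}^{(T)}=T^{-1/2}C_{j}^{(T)}+T^{-b_{T}}\pi_{j}(b_{T})\{Y_{0T}+(\sigma_{j}-\log T)Y_{1T}\}\Xi_{T},\qquad j\geq1,
\]
where $C^{(T)}\rightarrow C$ in $\ell^{2}$ and $Y_{iT}\rightarrow Y_{i}$. Then
\[
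q_{T}(F^{(T)})\Rightarrow2\mathcal{G}(C)+\Vert C\Vert_{\Omega}^{2}+q(Y_{0},Y_{1}),
\]
jointly for finitely many such sequences, and the means converge. The matrix $\int_{0}^{1}(W',\D W')'(W',\D W')\dd s$ is almost surely nonsingular.

(ii) Let $b_{0}>0$. Take a fixed number of $N_{T}$-orthonormal vectors $x$, depending on $T$, and on their span write $q_{T}=2h'\zeta_{T}+h'\mathcal{I}_{T}h$ in the corresponding coordinates $h$. Every subsequence has a further subsequence along which $(\zeta_{T},\mathcal{I}_{T})\Rightarrow(\zeta,\mathcal{I})$, with $\mathcal{I}$ almost surely positive definite. If the vectors lie in $\mathcal{T}_{T}$, then $\zeta$ given $\mathcal{I}$ is $N(0,\mathcal{I})$. If $b_{0}\leq1/2$, then for any choice of vectors $\mathcal{I}=I$ and $\zeta$ is $N(0,I)$.
\end{lemma}

\begin{proof}
\emph{Convergence in (i).} With $j=\lceil Ts\rceil$, the functions $T^{1-b_{T}}\pi_{j}(b_{T})$ and $T^{1-b_{T}}\pi_{j}(b_{T})(\sigma_{j}-\log T)$ converge to $k_{0}$ and $k_{1}$ in $L^{2}(0,1)$, by dominated convergence. By (\ref{mom}),
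\[
E|q_{T}(F)-q_{T}(\tilde{F})|\leq K\Vert F-\tilde{F}\Vert_{T}(1+\Vert F\Vert_{T}+\Vert\tilde{F}\Vert_{T}).
\]
The proposed limit is likewise continuous in mean as a function of $C\in\ell^{2}$ and of the kernels in $L^{2}(0,1)$. We may therefore replace $C^{(T)}$ by a fixed filter with finitely many lags, and the kernels by fixed linear combinations of indicators of intervals $(0,a]$. For such filters, convergence of the means is a direct calculation.

The indicator of $(0,a]$ produces the regressor $T^{-1}\sum_{i\leq aT}\eps_{t-i}$, with $\eps_{t}=0$ for $t\leq0$. This is a difference of two values of the partial sum process. Apply the functional central limit theorem for stationary, ergodic, square integrable martingale differences (Billingsley, 1968, Theorem~23.1) to $(\eps_{t},\eps_{t}\eps_{t-1}',\dots,\eps_{t}\eps_{t-l}')$. The first component is uncorrelated with the others, which gives the independent limits $W_{\eps}$ and $\mathcal{G}$.

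If adapted integrands converge weakly together with martingale integrators that have bounded second moments, the stochastic integrals converge with them (Kurtz and Protter, 1991, Theorem~2.2). This gives the first term of (\ref{qT}). In the second term, the two squares converge by the ergodic theorem and the continuous mapping theorem. The cross product consists of terms $T^{-3/2}\sum_{t}\eps_{t-j}\sum_{i\leq aT}\eps_{t-i}'$ with $j$ fixed. In the double sum, the part with $i\leq j$ is $O_{P}(T)$, and the rest is a martingale with variance $O(T^{2})$. So the cross product tends to zero.

\emph{Nonsingularity.} Put $\omega(s)=(s,s^{2},\dots,s^{p-r})'$. The Brownian motion $\Xi_{0}W_{\eps}$ is nondegenerate. It can thus be written as $W^{\circ}(s)+\zeta^{\circ}\int_{0}^{s}\omega(v)\dd v$, with $\zeta^{\circ}$ a nondegenerate scalar Gaussian variable independent of $W^{\circ}$. Given $W^{\circ}$, the determinant in question is a polynomial in $\zeta^{\circ}$. Its leading coefficient is the Gram determinant of the functions $c_{i}s^{i+b_{0}}$ and $(c_{i}\log s+c_{i}')s^{i+b_{0}}$, $i=1,\dots,p-r$, where $c_{i}=i!/\Gamma(i+b_{0}+1)$ and the $c_{i}'$ are constants. These functions are linearly independent, so the determinant is almost surely nonzero.

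\emph{Part (ii) for $b_{0}>1/2$.} By (\ref{Gdot}), $\dot{\Phi}^{x}$ has the form in (i) with
\begin{equation}
C^{(T)}=T^{1/2}\dot{F}^{x},\qquad Y_{0T}=T^{b_{T}}(\alpha_{T}\eta\log T-\Theta),\qquad Y_{1T}=T^{b_{T}}\alpha_{T}\eta.
\label{Y}
\end{equation}
If $N_{T}(x)=1$, then $T^{1/2}x$ and $\Vert\dot{G}^{x}\Vert_{T}$ are bounded by Lemma~\ref{lem:lin}. As a quadratic form in $(Y_{0T},Y_{1T})$, $\Vert\dot{G}^{x}\Vert_{T}^{2}$ converges to the positive definite form $\int_{0}^{1}(1-s)|(Y_{0}k_{0}+Y_{1}k_{1})\Xi_{0}|^{2}\dd s$. So $Y_{0T}$ and $Y_{1T}$ are bounded too. Along a subsequence, (i) then applies to all linear combinations of the given vectors, with $(C,Y_{0},Y_{1})$ linear in $h$. This gives $(\zeta_{T},\mathcal{I}_{T})\Rightarrow(\zeta,\mathcal{I})$ and $E\mathcal{I}=I$.

Outside the null set in (i), $h'\mathcal{I}h=0$ forces $C=0$ and $Y_{0}=Y_{1}=0$. Then $h'(E\mathcal{I})h=0$, so $h=0$. For vectors in $\mathcal{T}_{T}$, the columns of $Y_{0}$ and $Y_{1}$ lie in the span of $\alpha_{0}$. The stochastic integral in $q$ is then taken with respect to $\alpha_{0}'\Omega^{-1}W_{\eps}$. This process is independent of $\alpha_{0\bot}'W_{\eps}$, which determines $W$ and $\D W$. Conditioning on $\alpha_{0\bot}'W_{\eps}$, as in Johansen (1995), shows that $\zeta$ given $\mathcal{I}$ is $N(0,\mathcal{I})$.

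\emph{Part (ii) for $b_{0}\leq1/2$.} By polarization and the Cram\'{e}r--Wold device it suffices to consider one filter $F=\dot{\Phi}^{x}$ with $N_{T}(x)=1$. Regard it as an operator on sequences of length $T$. The operator norm of $\dot{F}^{x}$ is at most $K|x|\log T\rightarrow0$, since $\log u$ has coefficients $-1/j$. That of $\dot{G}^{x}$ tends to zero by Lemmas~\ref{lem:scalar}(ii) and~\ref{lem:lin}. The same lemmas give $\sum_{j<T}|F_{j}|^{2}\leq K/T$.

Write $\Vert\Omega^{-1/2}F\eps\Vert^{2}=\sum_{s,t}\eps_{s}'\mathcal{K}_{st}\eps_{t}$. The matrix $\mathcal{K}$ is positive semidefinite, its trace is bounded, and its operator norm tends to zero. The sum over $s\neq t$ thus has variance at most $K\tr\mathcal{K}^{2}\rightarrow0$. On the diagonal, $\sum_{t}|\mathcal{K}_{tt}|\leq K$ and $\max_{t}|\mathcal{K}_{tt}|\rightarrow0$. Truncating $\eps_{t}\eps_{t}'$ shows that the centered diagonal sum tends to zero in mean. Hence $\Vert\Omega^{-1/2}F\eps\Vert^{2}\pto1$.

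Split $\eps_{t}$ into a bounded centered part and a centered part with small variance. The first part contributes to $T^{1/2}(F\eps)_{t}$ a variable with bounded fourth moment, and the second a variable with small variance. So $T|(F\eps)_{t}|^{2}$ is uniformly integrable in $t$ and $T$, and $\max_{t}|(F\eps)_{t}|\pto0$. The martingale $\sum_{t}(F\eps)_{t}'\Omega^{-1}\eps_{t}$ therefore satisfies the conditional Lindeberg condition, and its conditional variance tends to one. These two conditions imply that it is asymptotically $N(0,1)$ (Hall and Heyde, 1980, Corollary~3.1).
\end{proof}

Following Chernoff (1954), we replace a hypothesis by a linear approximation. Let $\mathcal{H}\subseteq\M_{p}$ contain $\lambda_{T}$. We say that linear spaces $\mathcal{U}_{T}$ \emph{approximate} $\mathcal{H}$ if the following holds for each $M$. Uniformly over $N_{T}(x)\leq M$, every $x\in\mathcal{H}-\lambda_{T}$ is at $N_{T}$-distance $o(1)$ from $\mathcal{U}_{T}$, and every $x\in\mathcal{U}_{T}$ is at $N_{T}$-distance $o(1)$ from $\mathcal{H}-\lambda_{T}$.

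\begin{lemma}
\label{lem:quad}
Let Assumptions~\ref{assn:eps}--\ref{assn:par} hold and let $\mathcal{U}_{T}$ approximate $\mathcal{H}$. Then
\[
\inf_{\mathcal{H}\cap O}Q_{T}=\min_{\mathcal{U}_{T}}q_{T}+o_{P}(1).
\]
If $\tilde{\lambda}$ attains the infimum and $\tilde{x}$ the minimum, then $N_{T}(\tilde{\lambda}-\lambda_{T}-\tilde{x})\pto0$.
\end{lemma}

\begin{proof}
Put $N=N_{T}(x)$, $v=(\Phi_{\lambda}-I)\eps$, and
\[
\mathcal{E}=T(S(\lambda)-S_{\eps})=\langle v,\eps\rangle+\langle\eps,v\rangle+\langle v,v\rangle.
\]
Applying (\ref{mom}) to an orthonormal basis gives $\Vert\dot{\Phi}^{x}\Vert_{\eps}\leq O_{P}(1)N$. By Lemma~\ref{lem:lin}, uniformly for $|x|\leq T^{-c_{0}}$,
\[
|\mathcal{E}|\leq O_{P}(1)(N+N^{2}),\qquad\tr(\Omega^{-1}\mathcal{E})=q_{T}(x)+o_{P}(1)(N+N^{2}).
\]
We have $\mathcal{E}/T=o_{P}(1)$ uniformly on $\{N\leq M\}$, and also on $\mathcal{L}_{T}\cap O$ by Theorem~\ref{thm:cons}. On both sets, therefore,
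\begin{equation}
Q_{T}(\lambda)=T\log\det(I+T^{-1}S_{\eps}^{-1}\mathcal{E})=q_{T}(x)+o_{P}(1)(N+N^{2}).
\label{LAQ}
\end{equation}
Apply Lemma~\ref{lem:lim}(ii) to a basis of the whole space. Then $\zeta_{T}$, $\mathcal{I}_{T}$, and $\mathcal{I}_{T}^{-1}$ are $O_{P}(1)$, and $q_{T}(x)\geq N^{2}/|\mathcal{I}_{T}^{-1}|-2|\zeta_{T}|N$. Since $Q_{T}\leq0$ on $\mathcal{L}_{T}$, (\ref{LAQ}) shows that $N=O_{P}(1)$ uniformly on $\mathcal{L}_{T}\cap O$. Likewise $N_{T}(\tilde{x})=O_{P}(1)$.

Both minimizations thus take place where $N$ is bounded in probability. There $Q_{T}-q_{T}=o_{P}(1)$, and $q_{T}$ is Lipschitz in $N_{T}$ with constant $O_{P}(1)$. This proves the first claim. The second follows from $q_{T}(x)-q_{T}(\tilde{x})\geq N_{T}(x-\tilde{x})^{2}/|\mathcal{I}_{T}^{-1}|$ for $x\in\mathcal{U}_{T}$.
\end{proof}

We check that $\mathcal{T}_{T}$ approximates $\M_{r}$. Near $\lambda_{0}$, parametrize $\M_{r}$ by $\vartheta=(d,b,\alpha,B,\Gamma_{1},\dots,\Gamma_{k})$, and put $y=\vartheta-\vartheta_{T}$ and $\theta=B-B_{T}$. Let $x(y)$ be the linear term of $\lambda(\vartheta)-\lambda_{T}$. It maps onto $\mathcal{T}_{T}$ and has $\Theta=-\alpha_{T}\theta$. The exact difference $\lambda(\vartheta)-\lambda_{T}$ has $\Theta=-\alpha\theta$, and the same $d$, $b$, $\alpha$, and $\Gamma_{i}$ components. If either vector has $N_{T}\leq M$, then (\ref{Nb}) gives
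\begin{equation}
|y|\leq KT^{-1/2},\qquad|\theta|\leq Kn_{T}^{-1}\log T.
\label{ysize}
\end{equation}
Their $N_{T}$-distance is then at most $Kn_{T}|\alpha-\alpha_{T}||\theta|\leq KT^{-1/2}\log T$, as required.

To state the limit distribution, let $\lambda_{T}=\lambda_{0}$. Join variable $i\leq r$ to variable $r+j$ whenever $B_{0,ij}\neq0$. We call the $m$ connected components of this graph on $\{1,\dots,p\}$ \emph{blocks}. Then $\eta=0$ exactly when $d-d_{0}$ is constant on each block. Hence $\eta$ ranges over the space
\[
\mathcal{V}=\{\beta_{0}'\diag(\gamma)\beta_{0\bot}:\gamma\in\R^{p}\},\qquad\dim\mathcal{V}=p-m.
\]
A change in the units of the variables replaces $B_{0}$ by $D_{1}B_{0}D_{2}^{-1}$ with positive diagonal $D_{1},D_{2}$, and $\mathcal{V}$ is the tangent space to this orbit.

Let $\phi$ collect $\alpha$, the $\Gamma_{i}$, $b$, and the $m$ block averages of $d$. Then $(\phi-\phi_{0},\theta,\eta)$ is a linear reparametrization of $y$. We describe a centered Gaussian law by its precision, the quadratic form of its inverse variance. Let $\phi^{\ast}$ be centered Gaussian with precision $\Vert\dot{\Phi}^{x(y)}\Vert_{\Omega}^{2}$ restricted to $\theta=\eta=0$. This form is finite, since $\dot{G}^{x(y)}=0$ there, and it is positive definite by Lemma~\ref{lem:id}(ii).

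\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{assn:eps}--\ref{assn:par} hold with $\lambda_{T}=\lambda_{0}$, and put $\hat{\theta}=\hat{B}-B_{0}$ and $\hat{\eta}=\beta_{0}'\diag(\hat{d}-d_{0})\beta_{0\bot}$.

(a) If $b_{0}>1/2$, then
\[
\bigl(T^{1/2}(\hat{\phi}-\phi_{0}),\ T^{b_{0}}(\hat{\theta}+\hat{\eta}\log T),\ T^{b_{0}}\hat{\eta}\bigr)\Rightarrow(\phi^{\ast},h_{0}^{\ast},h_{1}^{\ast}),
\]
where $\phi^{\ast}$ is independent of $W_{\eps}$ and $(h_{0}^{\ast},h_{1}^{\ast})$ minimizes $q(\alpha_{0}h_{0},\alpha_{0}h_{1})$ over $\R^{r\times(p-r)}\times\mathcal{V}$. Given $\alpha_{0\bot}'W_{\eps}$, this pair is centered Gaussian with the almost surely nonsingular precision
\[
\int_{0}^{1}|\Omega^{-1/2}\alpha_{0}(h_{0}W+h_{1}\D W)|^{2}\dd s.
\]

(b) If $b_{0}=1/2$, then
\[
\bigl(T^{1/2}(\hat{\phi}-\phi_{0}),\ (T\log T)^{1/2}\hat{\theta},\ (T\log^{3}T)^{1/2}\hat{\eta}\bigr)\Rightarrow(\phi^{\ast},h_{0}^{\ast},h_{1}^{\ast}),
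\]
where $(h_{0}^{\ast},h_{1}^{\ast})$ is independent of $\phi^{\ast}$ and centered Gaussian on $\R^{r\times(p-r)}\times\mathcal{V}$ with precision
\begin{equation}
\frac{1}{\pi}\int_{0}^{1}|\Omega^{-1/2}\alpha_{0}(h_{0}+sh_{1})\Xi_{0}\Omega^{1/2}|^{2}\dd s.
\label{half}
\end{equation}

(c) If $b_{0}<1/2$, then $T^{1/2}(\hat{\vartheta}-\vartheta_{0})$ is asymptotically centered Gaussian with the nonsingular precision $\Vert\dot{\Phi}^{x(y)}\Vert_{\Omega}^{2}$.
\end{theorem}

\begin{proof}
In each case let $h=(h_{\phi},h_{0},h_{1})$ be the coordinates of $y$, normalized as in the statement. By Theorem~\ref{thm:cons} and Lemma~\ref{lem:quad}, $x(\hat{y})$ is at $N_{T}$-distance $o_{P}(1)$ from the minimizer of $q_{T}$ on $\mathcal{T}_{T}$. It is thus enough to show two things: $N_{T}(x(y))^{2}$ converges to a positive definite form in $h$, and $q_{T}(x(y))$ converges to a strictly convex quadratic polynomial whose minimizer has the stated law.

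In (a) and (b), a fixed $h$ has $T^{1/2}(|\theta|+|\eta|)\rightarrow0$. Hence $T^{1/2}\dot{F}^{x(y)}$ converges in $\ell^{2}$ to a filter $C$ that depends only on $h_{\phi}$, and $\Vert C\Vert_{\Omega}^{2}$ is the precision of $\phi^{\ast}$.

In (a), (\ref{Y}) gives $Y_{0T}=\alpha_{0}h_{0}$ and $Y_{1T}=\alpha_{0}h_{1}$. By Lemma~\ref{lem:lim}(i), the limit of $q_{T}$ is $2\mathcal{G}(C)+\Vert C\Vert_{\Omega}^{2}+q(\alpha_{0}h_{0},\alpha_{0}h_{1})$, and $N_{T}^{2}$ converges to its mean. The conditional law follows as in the proof of Lemma~\ref{lem:lim}(ii).

In (b),
\[
T^{1/2}\dot{G}_{j}^{x(y)}=(\log T)^{-1/2}\pi_{j}(1/2)\,\alpha_{0}(h_{0}+h_{1}\sigma_{j}/\log T)\,\Xi_{0}.
\]
Since $\pi_{j}(1/2)^{2}\sim(\pi j)^{-1}$, the substitution $s=\log j/\log T$ shows that $N_{T}(\dot{G}^{x(y)})^{2}$ converges to (\ref{half}). The displayed sequence, for $j<T$, is bounded in $\ell^{2}$ and tends to zero at each lag. Its inner product with $C$ therefore vanishes in the limit. So $N_{T}(x(y))^{2}$ converges to $\Vert C\Vert_{\Omega}^{2}$ plus (\ref{half}).

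In (c), $T^{1/2}\dot{\Phi}^{x(y)}$ is a fixed element of $\ell^{2}$, and $N_{T}(x(y))^{2}$ converges to its squared norm. This is positive definite by Lemma~\ref{lem:id}(ii). In both (b) and (c), Lemma~\ref{lem:lim}(ii) shows that the minimizer is asymptotically centered Gaussian with the limiting form as its precision.
\end{proof}

\begin{corollary}
Let the conditions of Theorem~\ref{thm:main}(a) hold.

(i) For $i\neq j$, the estimator of $d_{i}-d_{j}$ has exact rate $T^{b_{0}}$ if $i$ and $j$ are in the same block, and $T^{1/2}$ otherwise.

(ii) $T^{b_{0}}(\hat{B}-B_{0})/\log T\Rightarrow-h_{1}^{\ast}$, which has a density on $\mathcal{V}$. If $f$ is twice continuously differentiable near $B_{0}$ and invariant to changes of units, then $T^{b_{0}}(f(\hat{B})-f(B_{0}))\Rightarrow\D f(B_{0})h_{0}^{\ast}$.

(iii) Let the errors be Gaussian and let $0\neq h_{1}\in\mathcal{V}$. Define $\lambda_{T}^{\ast}\in\M_{r}$ by $\phi=\phi_{0}$, $\eta=T^{-b_{0}}h_{1}$, and $\theta=-\eta\log T$. No estimator of $B$ has error $o_{P}(T^{-b_{0}}\log T)$ both under $\lambda_{0}$ and under $\lambda_{T}^{\ast}$.
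\end{corollary}

\begin{proof}
Within a block, the error in $d_{i}-d_{j}$ is a nonzero linear function of $\hat{\eta}$. Between blocks it also contains the error in a difference of block averages. This proves (i). For (ii), note that $\D f(B_{0})$ vanishes on $\mathcal{V}$ and that $|\hat{\theta}|^{2}=o_{P}(T^{-b_{0}})$.

For (iii), the log-likelihood ratio of $\lambda_{T}^{\ast}$ to $\lambda_{0}$ is $-q_{T}(\Phi_{\lambda_{T}^{\ast}}-I)/2$. By Lemmas~\ref{lem:lin} and~\ref{lem:lim} and the bound after (\ref{ysize}), it converges under $\lambda_{0}$ to $-q(0,\alpha_{0}h_{1})/2$. By conditional Gaussianity, the exponential of this limit has mean one. Le Cam's first lemma then shows that events with vanishing probability under $\lambda_{0}$ have vanishing probability under $\lambda_{T}^{\ast}$. But the two values of $B$ differ by $h_{1}T^{-b_{0}}\log T$.
\end{proof}

For example, if $r=1$ and all variables enter the relation, then every direction of $B$ loses the logarithm. If $p=4$, $r=2$, and no entry of $B_{0}$ is zero, then every entry loses it, but the cross ratio $B_{11}B_{22}/(B_{12}B_{21})$ does not.

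\section{Application to likelihood ratio tests}
\label{sec:tests}

We first consider hypotheses within $\M_{r}$. Suppose that, near $\lambda_{0}$, $\mathcal{H}\subset\M_{r}$ is given by $g(\vartheta)=0$. Here $g$ takes values in $\R^{\nu}$, is twice continuously differentiable, and has a derivative of rank $\nu$ at $\vartheta_{0}$. We call $\mathcal{H}$ \emph{separated} if $g=(g_{1},g_{2},g_{3})$, where $g_{1}$ is an affine function of $(d,b)$, $g_{2}$ is a function of $B$, and the derivative of $g_{3}$ with respect to $(\alpha,\Gamma_{1},\dots,\Gamma_{k})$ has full row rank. Any of the three may be absent.

Separated hypotheses include equality of the orders, given values of $d$ and $b$, smooth restrictions on the cointegrating space, weak exogeneity, and combinations of these. In particular, the next theorem gives a $\chi^{2}(p-1)$ test of the FCVAR model against the MFCVAR model.

\begin{theorem}
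\label{thm:LR}
Let Assumptions~\ref{assn:eps}--\ref{assn:par} hold with $\lambda_{T}\in\mathcal{H}$. If $b_{0}<1$, or if $\mathcal{H}$ is separated, then
\[
\inf_{\mathcal{H}}Q_{T}-\inf_{\M_{r}}Q_{T}\Rightarrow\chi^{2}(\nu).
\]
Consequently, the rejection probability of the $\chi^{2}$ test converges to its nominal level uniformly over any compact set of null values at which these conditions hold.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:cons}, both infima can be restricted to $O$. We show that $\mathcal{U}_{T}=\{x(y):\D g(\vartheta_{T})y=0\}$ approximates $\mathcal{H}$. Let $N_{T}(x(y))\leq M$, so that (\ref{ysize}) holds. Then $g(\vartheta_{T}+y)-\D g(\vartheta_{T})y=O(T^{-1})$. If one of these two terms vanishes, the implicit function theorem lets us make the other vanish by changing $y$ by $O(T^{-1})$. By (\ref{Nb}), this change has $N_{T}$-length at most $KT^{-1}n_{T}\log T$, which tends to zero if $b_{0}<1$.

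If $\mathcal{H}$ is separated, the three components of the difference are $0$, $O(|\theta|^{2})$, and $O(T^{-1})$. We can then leave $(d,b)$ unchanged, change $B$ by $O(|\theta|^{2})$, and finally change $(\alpha,\Gamma_{1},\dots,\Gamma_{k})$ by $O(T^{-1})$. The $N_{T}$-length of this change is at most
\[
K(T^{-1/2}+n_{T}|\theta|^{2})\leq K(T^{-1/2}+n_{T}^{-1}\log^{2}T)\rightarrow0.
\]

By Lemma~\ref{lem:quad}, the statistic equals $\min_{\mathcal{U}_{T}}q_{T}-\min_{\mathcal{T}_{T}}q_{T}+o_{P}(1)$. Choose an orthonormal basis of $\mathcal{T}_{T}$ whose first vectors span $\mathcal{U}_{T}$. By Lemma~\ref{lem:lim}(ii), every subsequence has a further subsequence along which the limit is $\zeta'\mathcal{I}^{-1}\zeta-\zeta_{1}'\mathcal{I}_{11}^{-1}\zeta_{1}$. Given $\mathcal{I}$, this is $\chi^{2}(\nu)$. Uniformity follows because every sequence in a compact set has a convergent subsequence.
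\end{proof}

We next test $\M_{r}$ against $\M_{p}$. The usual statistic is
\[
LR=\inf_{\M_{r}}Q_{T}-\inf_{\M_{p}}Q_{T}.
\]
Let $LR^{\circ}$ be the same statistic with the second infimum restricted to $\max_{i}|d_{i}-\hat{d}_{i}|\leq\hat{b}/2$, where $(\hat{d},\hat{b})$ is estimated in $\M_{r}$.

Put $W_{\bot}=(\alpha_{0\bot}'\Omega\alpha_{0\bot})^{-1/2}\alpha_{0\bot}'W_{\eps}$, which is a standard Brownian motion. For $J\subseteq Z$, let $W_{J}$ be $W$ with the coordinates $i-r$, $i\in J$, deleted. Define
\[
\tau_{J}=\tr\Bigl\{\int_{0}^{1}(\dd W_{\bot})W_{J}'\Bigl(\int_{0}^{1}W_{J}W_{J}'\dd s\Bigr)^{-1}\int_{0}^{1}W_{J}(\dd W_{\bot})'\Bigr\},
\]
with $\tau_{J}=0$ if no coordinate remains. The law of $\tau_{\emptyset}$ depends only on $b_{0}$ and $p-r$. It is the FCVAR limit of Johansen and Nielsen (2012b), tabulated by MacKinnon and Nielsen (2014).

\begin{theorem}
\label{thm:rank}
Let Assumptions~\ref{assn:eps}--\ref{assn:par} hold.

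(a) $LR^{\circ}\Rightarrow\tau_{\emptyset}$ if $b_{0}>1/2$, and $LR^{\circ}\Rightarrow\chi^{2}((p-r)^{2})$ if $b_{0}\leq1/2$. If $\beta_{0}$ has no zero row, then $P(LR=LR^{\circ})\rightarrow1$.

(b) Let $\lambda_{T}=\lambda_{0}$ and $b_{0}>1/2$, and let $(d_{0}+b_{0}\mathbf{1}_{J},b_{0})$ be interior to $\mathcal{N}$ for all $J\subseteq Z$. Then
\[
LR\Rightarrow\max_{J\subseteq Z}(\tau_{J}+\chi_{J}^{+}-\chi_{J}^{-}),
\]
where $\chi_{J}^{+}$ and $\chi_{J}^{-}$ are defined in the proof. They vanish for $J=\emptyset$. For each other $J$ they are $\chi^{2}(p|J|)$ and $\chi^{2}(r|J|)$, independent of each other and of $W_{\bot}$. If $Z\neq\emptyset$, the test that compares $LR$ with a quantile of $\tau_{\emptyset}$ over-rejects asymptotically at every level in $(0,1)$.
\end{theorem}

\begin{proof}
With probability tending to one, the set used in $LR^{\circ}$ contains a fixed neighborhood of $\lambda_{0}$ and is at distance at least $b_{0}/4$ from every other $\lambda^{J}$. If $Z=\emptyset$ there is no other $\lambda^{J}$, so Theorem~\ref{thm:cons} gives $P(LR=LR^{\circ})\rightarrow1$. In any case, Theorem~\ref{thm:cons} and Lemma~\ref{lem:quad} give
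\[
LR^{\circ}=\min_{\mathcal{T}_{T}}q_{T}-\min_{x}q_{T}+o_{P}(1).
\]
Since $\mathcal{T}_{T}$ has codimension $(p-r)^{2}$, the case $b_{0}\leq1/2$ follows from Lemma~\ref{lem:lim}(ii).

For $b_{0}>1/2$, complement $\mathcal{T}_{T}$ by the directions in which only the last $p-r$ columns of $\Pi$ vary, with $\Theta=-T^{-b_{T}}\Omega\alpha_{T\bot}h_{2}$. By (\ref{Y}), their limits have $C=0$, $Y_{0}=\Omega\alpha_{0\bot}h_{2}$, and $Y_{1}=0$. Because $\alpha_{0}'\Omega^{-1}\Omega\alpha_{0\bot}=0$,
\begin{equation}
q(\alpha_{0}h_{0}+\Omega\alpha_{0\bot}h_{2},\alpha_{0}h_{1})=q(\alpha_{0}h_{0},\alpha_{0}h_{1})+q(\Omega\alpha_{0\bot}h_{2},0).
\label{split}
\end{equation}
Every subsequential limit of $q_{T}$ is therefore the sum of its part on $\mathcal{T}_{T}$ and the last term of (\ref{split}). The minimum of that term over $h_{2}$ is $-\tau_{\emptyset}$. This proves (a).

For (b), note that the data are equally generated by each $\lambda^{J}$. The second assertion of Theorem~\ref{thm:cons} and Lemmas~\ref{lem:lin}--\ref{lem:quad} use Assumption~\ref{assn:par}(b) only through Lemma~\ref{lem:id}(ii). They therefore hold at $\lambda^{J}$ with rank $r+|J|$, the filter $G^{x}$ being absent if this rank is $p$. Let $\mathcal{F}_{J}$ be the space of directional derivatives of $\Phi_{\lambda}$ at $\lambda^{J}$. With the first assertion of Theorem~\ref{thm:cons}, we get
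\begin{equation}
LR=\min_{\mathcal{T}_{T}}q_{T}-\min_{J\subseteq Z}\min_{F\in\mathcal{F}_{J}}q_{T}(F)+o_{P}(1).
\label{branches}
\end{equation}

We compare $\mathcal{F}_{J}$ with $\mathcal{F}_{\emptyset}$. The parameters $(d+b\mathbf{1}_{J},b,A^{J})$ and $(d,b,A_{0})$ give the same filter for all $(d,b)$. So the derivatives in $(d,b)$ span the same space at both points. Put $w=u^{b_{0}}$. Varying $A$ changes column $i$ of $P_{\lambda}$ by $u^{d_{0i}}$ times a combination of powers of $w$ whose coefficients sum to zero. The powers are $w^{-1},\dots,w^{k}$ at $\lambda_{0}$. At $\lambda^{J}$ they are the same for $i\notin J$, and they are $w^{0},\dots,w^{k+1}$ for $i\in J$. For such $i$, the coefficient of $w^{-1}$ at $\lambda_{0}$ is $-\Theta e_{i-r}$. Hence
\[
\mathcal{F}_{J}=\{\dot{\Phi}^{x}:\Theta e_{i-r}=0\text{ for }i\in J\}\oplus\mathcal{X}_{J},
\]
where $\mathcal{X}_{J}$ is spanned by the filters $ve_{i}'(w^{k+1}-1)wA_{0}(w)^{-1}$ with $v\in\R^{p}$ and $i\in J$. These filters are bounded by (\ref{rep}), so $\mathcal{X}_{J}$ is a subspace of $\ell^{2}$ of dimension $p|J|$.

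Let $\mathcal{S}=\{\dot{\Phi}^{x}:\Theta=\eta=0\}\subset\ell^{2}$. Normalize $\mathcal{S}\oplus\mathcal{X}_{J}$ by $T^{-1/2}$. For the remaining directions use the coordinates $h_{0},h_{1}$ of Theorem~\ref{thm:main}(a) and $h_{2}$ above. For $i\in Z$, column $i-r$ of $\eta$ is zero. So, by (\ref{Y}), the restriction on $\Theta$ says that the columns $i-r$, $i\in J$, of $h_{0}$ and $h_{2}$ vanish.

Let $-\mu_{J}$ be the minimum of $q(\alpha_{0}h_{0},\alpha_{0}h_{1})$ over such $h_{0}$ and $h_{1}\in\mathcal{V}$. Let $-\upsilon_{J}$ be the minimum of $2\mathcal{G}(C)+\Vert C\Vert_{\Omega}^{2}$ over $C\in\mathcal{S}\oplus\mathcal{X}_{J}$. Lemma~\ref{lem:lim}(i) and (\ref{split}) give, jointly in $J$,
\[
\min_{\mathcal{F}_{J}}q_{T}\Rightarrow-(\upsilon_{J}+\mu_{J}+\tau_{J}),\qquad\min_{\mathcal{T}_{T}}q_{T}\Rightarrow-(\upsilon_{\emptyset}+\mu_{\emptyset}).
\]
The stated limit follows from (\ref{branches}), with $\chi_{J}^{+}=\upsilon_{J}-\upsilon_{\emptyset}$ and $\chi_{J}^{-}=\mu_{\emptyset}-\mu_{J}$. The first is a function of $\mathcal{G}$ and is $\chi^{2}(p|J|)$. The second is a function of $W_{\eps}$ and is $\chi^{2}(r|J|)$ given $W_{\bot}$.

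The limit is always at least $\tau_{\emptyset}$. For $J\neq\emptyset$, $\chi_{J}^{+}$ is unbounded and independent of $W_{\eps}$. So there is positive probability that the limit exceeds a given critical value while $\tau_{\emptyset}$ does not.
\end{proof}

In the bivariate model with $\beta_{0}=(1,0)'$, the limit in (b) is $\max\{\tau_{\emptyset},\chi^{2}(2)-\chi^{2}(1)\}$, with the three variables independent. The extra term arises because the unrestricted model can treat the excluded variable as a cointegrating relation, by raising its order parameter by $b_{0}$.

\section{Concluding remarks}
\label{sec:conc}

Under Assumptions~\ref{assn:eps}--\ref{assn:par}, likelihood inference on cointegration does not require equal orders of integration. Tests of separated hypotheses use $\chi^{2}$ critical values, and the user need not know the blocks or whether $b$ exceeds $1/2$. For the rank test, the unrestricted maximization should be kept near the restricted estimate of $d$. The proofs rest on the global bound (\ref{global}), which gives a polynomial rate, and on the factorization (\ref{factor}), which makes that rate sufficient.

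We have not treated the null hypothesis $r=0$, for which $b$ can be unidentified, nor deterministic terms, nonzero initial values, or conditional heteroskedasticity. Assumption~\ref{assn:par}(b) excludes variables that need fewer than $k$ lags. The likelihood can then have further maxima even within $\M_{r}$, and Theorem~\ref{thm:rank}(b) suggests that they may affect the tests.

\section*{References}

\begin{enumerate}
\setlength{\itemsep}{1pt}\setlength{\parskip}{0pt}

\item Billingsley, P.\ (1968). \emph{Convergence of Probability Measures}. New York: Wiley.

\item Carlini, F., and Santucci de Magistris, P.\ (2019). On the identification of fractionally cointegrated VAR models with the $F(d)$ condition. \emph{Journal of Business \& Economic Statistics} 37, 134--146.

\item Chernoff, H.\ (1954). On the distribution of the likelihood ratio. \emph{Annals of Mathematical Statistics} 25, 573--578.

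\item Hall, P., and Heyde, C.C.\ (1980). \emph{Martingale Limit Theory and Its Application}. New York: Academic Press.

\item Hualde, J.\ (2012). Weak convergence to a modified fractional Brownian motion. \emph{Journal of Time Series Analysis} 33, 519--529.

\item Hualde, J.\ (2014). Estimation of long-run parameters in unbalanced cointegration. \emph{Journal of Econometrics} 178, 761--778.

\item Hualde, J., and Robinson, P.M.\ (2011). Gaussian pseudo-maximum likelihood estimation of fractional time series models. \emph{Annals of Statistics} 39, 3152--3181.

\item Johansen, S.\ (1995). \emph{Likelihood-Based Inference in Cointegrated Vector Autoregressive Models}. Oxford: Oxford University Press.

\item Johansen, S.\ (2008). A representation theory for a class of vector autoregressive models for fractional processes. \emph{Econometric Theory} 24, 651--676.

\item Johansen, S., and Nielsen, M.\O.\ (2012a). A necessary moment condition for the fractional functional central limit theorem. \emph{Econometric Theory} 28, 671--679.

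\item Johansen, S., and Nielsen, M.\O.\ (2012b). Likelihood inference for a fractionally cointegrated vector autoregressive model. \emph{Econometrica} 80, 2667--2732.

\item Johansen, S., and Nielsen, M.\O.\ (2019). Nonstationary cointegration in the fractionally cointegrated VAR model. \emph{Journal of Time Series Analysis} 40, 519--543.

\item Johansen, S., and Nielsen, M.\O.\ (2021). Statistical inference in the multifractional cointegrated VAR model. Manuscript, cited as in preparation by Johansen and Nielsen (2022).

\item Johansen, S., and Nielsen, M.\O.\ (2022). Weak convergence to derivatives of fractional Brownian motion. Preprint, arXiv, August 2022.

\item Kurtz, T.G., and Protter, P.\ (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. \emph{Annals of Probability} 19, 1035--1070.

\item MacKinnon, J.G., and Nielsen, M.\O.\ (2014). Numerical distribution functions of fractional unit root and cointegration tests. \emph{Journal of Applied Econometrics} 29, 161--171.

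\end{enumerate}

\end{document}
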